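# On the sufficiency of subexponentiality for the queue length asymptotics of the BMAP/GI/1 queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Four formulas of Masuyama for the stationary queue length in the BMAP/GI/1 queue are cases of one additive formula. It states that the tail is asymptotic to $\rho/(1-\rho)$ times the sum $\psi$ of the equilibrium tails of the batch size and the scaled service time. We ask when the subexponentiality of $\psi$ is by itself enough for this formula. For a fixed BMAP with counting process $N$, rate $\lambda$ and consistently varying equilibrium batch size $G_{\rm e}$, it is enough for all service time distributions if and only if $(\mathsf E|N(t)/t-\lambda|)^2=O(\mathsf P(G_{\rm e}>t))$. The necessity holds for every BMAP. The condition is satisfied by regularly varying batch sizes with index in $(1,2)$, and by no batch size with finite variance. For a fixed service time distribution with all moments finite, subexponentiality is enough for all BMAPs if and only if that distribution is light-tailed. It is also enough if the equilibrium service time is consistently varying. Finally, for an individual queue with subexponential $\psi$, we give an explicit sufficient condition, which is necessary whenever the batch term of $\psi$ is at most of the order of the service term.

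## 1 Introduction

This paper considers the stationary queue length $L$ and phase $J$ of a stable BMAP/GI/1 queue in which batch sizes and service times may both be heavy-tailed. Let $\lambda$ be the arrival rate, $\rho<1$ the load, $\boldsymbol\varpi=(\varpi_i)$ the phase distribution, $G$ a generic batch size, and $S$ a service time with distribution $H$. Using the subscript "e" for equilibrium distributions, put
$$\psi_G(x)=\mathsf P(G_{\rm e}>x)=\frac{\mathsf E(G-x)^+}{\mathsf EG},\qquad \psi_H(x)=\overline H_{\rm e}(x/\lambda),\qquad \psi=\psi_G+\psi_H .$$
If a long queue is caused by either one large batch or one long service, we expect the *additive formula*
$$\mathsf P(L>k,\,J=i)\sim\frac{\rho}{1-\rho}\,\varpi_i\,\psi(k)\quad\text{for all }i,\qquad k\to\infty. \tag{1.1}$$

A number of cases of (1.1) are known. Asmussen et al. (1999) prove it for the M/GI/1 queue when $H_{\rm e}$ is subexponential and square-root insensitive. They and Foss and Korshunov (2000) find different asymptotics for lighter tails. Masuyama et al. (2009) treat the BMAP/GI/1 queue when one of the two tails dominates. Masuyama (2013a) proves a theorem on GI/G/1-type Markov chains that needs subexponentiality only of integrated tails. He combines it with sampling results (Jelenković et al. 2004; Masuyama 2013b) to obtain four cases of (1.1), each under further conditions. Liu et al. (2018) obtain the formula for the M$^X$/G/1 queue with regularly varying tails. Denisov et al. (2010) prove an analogous two-term formula for i.i.d. random sums with a consistently varying number of terms, and suggest a square-root insensitive extension.

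The contrast between Masuyama's theorem on Markov chains and its queueing applications raises a question. *For which arrival processes, and for which service time distributions, does (1.1) follow from the subexponentiality of $\psi$ alone?*

Our main results are Theorems 3.1 and 3.2. The first fixes the BMAP and lets $H$ be arbitrary. It gives a condition that is always necessary, and is sufficient when $G_{\rm e}$ is consistently varying. Large fluctuations of the input turn out to help: Pareto batches of index below two satisfy the condition, whereas no BMAP with finite variance does.

The second theorem fixes $H$ and lets the BMAP be arbitrary. Subexponentiality is enough if $H$ is light-tailed or $H_{\rm e}$ is consistently varying. It is not enough for any heavy-tailed $H$ with all moments finite, such as a lognormal distribution. In the counterexamples for both theorems, $\mathsf P(L>k)/\psi(k)$ is unbounded.

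The paper is organized as follows. Section 2 contains notation and preliminary lemmas. Section 3 presents the main results. Section 4 gives a criterion for an individual queue and applies it to lognormal and Weibull tails. The technical lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Model description and notation

The BMAP has rate matrices $\boldsymbol C,\boldsymbol D(1),\boldsymbol D(2),\dots$ on a finite phase space. The generator $\boldsymbol C+\boldsymbol D$, where $\boldsymbol D=\sum_{s\ge1}\boldsymbol D(s)$, is irreducible with stationary vector $\boldsymbol\varpi$. With $\boldsymbol e$ the column vector of ones,
$$\lambda=\boldsymbol\varpi\sum_{s\ge1}s\boldsymbol D(s)\boldsymbol e\in(0,\infty),\qquad \lambda_G=\boldsymbol\varpi\boldsymbol D\boldsymbol e,\qquad \mathsf P(G=s)=\boldsymbol\varpi\boldsymbol D(s)\boldsymbol e/\lambda_G .$$
Service times are i.i.d. and independent of the BMAP, with $H(0)=0$ and $\rho=\lambda\mathsf ES<1$. **We choose the time unit so that $\lambda=1$.**

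Let $N(t)$ be the number of arrivals in $(0,t]$ and $J(t)$ the phase at time $t$. Under $\mathsf P$ the phase process is stationary, and under $\mathsf P_i$ it starts from $i$. Let $T$ have distribution $H_{\rm e}$ and be independent of the BMAP.

The letters $K$ and $c$ denote large and small positive constants, which may change from line to line. For example, every element of $\boldsymbol D(s)$ is at most $K\mathsf P(G=s)$. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. Derivatives are right derivatives. The functions $\psi_G$ and $\psi_H$ are convex, and $\rho|\psi_H'|=\overline H$.

### 2.2 Subexponential tails

Let $\mathcal S$ and $\mathcal C$ be the subexponential and consistently varying classes. For a positive function $\phi$ decreasing to zero on $[0,\infty)$, we write $\phi\in\mathcal S$ if $\phi/\phi(0)$ is a subexponential tail, and similarly for other classes. Recall that $\phi\in\mathcal C$ means $\lim_{b\downarrow1}\limsup_x\phi(x/b)/\phi(x)=1$. This implies $\phi\in\mathcal S$ and $\phi(x/2)=O(\phi(x))$.

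The class $\mathcal L^\mu$ is defined by $\phi(x-x^{1-1/\mu})\sim\phi(x)$, so $\mathcal L^2$ is the square-root insensitive class. A cumulative hazard function $Q$ belongs to $\mathcal{SC}$ if it is eventually concave, $\log x=o(Q(x))$, and $Q(x)/x^\alpha$ is eventually nonincreasing for some $\alpha<1$. In that case $e^{-Q}\in\mathcal S$ (see Masuyama 2013b, Section 2).

**Lemma 2.1.** *Let $\phi>0$ be continuous and convex, decreasing to zero, and let $\Phi$ be the measure with tail $\phi$. Put $A(x,m)=\{(u,v):u+v>x,\ u>m,\ v>m\}$.*

*(i) If $\phi\in\mathcal S$, then $\delta(m):=\sup_{x\ge0}(\Phi\otimes\Phi)(A(x,m))/\phi(x)\to0$ as $m\to\infty$. In particular, $\phi(x/2)^2=o(\phi(x))$.*

*(ii) If $\int_0^{x/2}|\phi'(x-s)|\phi(s)\,ds=o(\phi(x))$, then $\phi\in\mathcal S$.*

*(iii) If $\phi\asymp\phi_1$ for some $\phi_1\in\mathcal S$, then $\phi\in\mathcal S$.*

*Proof.* (i) For $x>2m$, the measure of $A(x,m)$ is at most $\overline{\Phi*\Phi}(x)-2\{\phi(0)-\phi(m)\}\phi(x)=(2\phi(m)+o(1))\phi(x)$. It is also nonincreasing in $m$ and at most $\phi(m)^2$. Hence $\delta(m)\to0$. For the last claim take $m=x/2$.

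(ii) Integrate by parts in $\overline{\Phi*\Phi}(x)=2\int_0^{x/2}\phi(x-s)\Phi(ds)+\phi(x/2)^2$. This gives $\overline{\Phi*\Phi}(x)\le(2\phi(0)+o(1))\phi(x)$, and the opposite bound always holds.

(iii) Convexity gives $|\phi'(x)|\le\phi(x-n)/n\le K\phi_1(x-n)/n$ for every $n$, so $\phi$ is long-tailed. A long-tailed distribution whose tail is of the same order as a subexponential tail is subexponential (Klüppelberg 1988, Theorem 2.1). ∎

We use (i) as follows. If measures $\mu,\nu$ have tails at most $K_1\phi$ and $K_2\phi$ on $[m,x]$, then replacing one factor at a time gives
$$(\mu\otimes\nu)(A(x,m))\le K_1K_2\,\delta(m)\phi(x). \tag{2.1}$$

### 2.3 Arrivals during a service time

Let $V(x)=\mathsf E(N(S)-x)^+$. Jensen's inequality and the superadditivity of $s\mapsto(s-x)^+$ give, respectively,
$$\mathsf E(N(t)-x)^+\ge(t-x)^+,\qquad \mathsf E(N(t)-x)^+\ge t\,\psi_G(x). \tag{2.2}$$
Using the first bound for $t>x$ and the second for $t\le x$, we obtain
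$$V(x)\ge(\rho-o(1))\psi(x). \tag{2.3}$$

The next lemma plays the role of Corollary 4.1 of Masuyama (2013a). It does not require the tails in different phases to be asymptotically proportional.

**Lemma 2.2.** *(i) $V(k)=O(\mathsf P(L>k))$.*

*(ii) If $V=O(\phi)$ for a convex $\phi\in\mathcal S$, then $\mathsf P(L>k)=O(\phi(k))$.*

*(iii) If $\psi\in\mathcal S$, then (1.1) holds if and only if $V(x)\sim\rho\psi(x)$.*

**Lemma 2.3.** *(i) If $\psi\in\mathcal S$, then (1.1) follows from*
$$\mathsf P(T\le x<N(T))=o(\psi(x)). \tag{2.4}$$

*(ii) Let $\phi\in\mathcal S$ be convex with $\psi_G=O(\phi)$. Then $\mathsf P(N(t)>x)=o(\phi(x))$ for each fixed $t$. Further, for each $b>1$ there is a random variable $Z\ge0$ such that $\mathsf P(Z>x)=O(\phi(x))$ and $\mathsf P(N(t)>x)\le\mathsf P(bt+Z>x)$ for all $t,x\ge0$.*

*Proof.* See Appendices A.1 and A.2. ∎

### 2.4 Fluctuation scale of the BMAP

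Let $\sigma(y)=\mathsf E[G\min(G,y)]$. Then $\sigma$ is nondecreasing, and $\sigma(y)/y$ decreases to zero. Thus the equation
$$a(x)^2=x\,\sigma(a(x))$$
defines a unique $a(x)>0$. The ratio $a(x)/\sqrt x$ is nondecreasing, and $a(x)/x$ decreases to zero. If $\mathsf EG^2<\infty$, then $a(x)\asymp\sqrt x$. For $w=\kappa a(x)$ with $\kappa\ge1$, the inequality $\sigma(w)/w\le a(x)/x$ yields
$$x\,\mathsf E[G;G>w]\le a(x),\qquad x\,\mathsf P(G>w)\le1/\kappa,\qquad x\,\sigma(w)\le w^2. \tag{2.5}$$
In the same way, $\sigma(x)\le a(x)$ whenever $a(x)\le x$.

**Lemma 2.4.** *We have $\mathsf E|N(x)-x|\asymp a(x)$ and $\max_i\sup_{t\le x}\mathsf E_i|N(t)-t|=O(a(x))$.*

*Proof.* See Appendix A.3. ∎

## 3 Main Results

For comparison, we first restate the closest earlier result. Let $\boldsymbol d(k)=\sum_s(s-k)^+\boldsymbol D(s)\boldsymbol e$.

**Proposition 3.1** (Masuyama 2013a, Theorems 4.1–4.4). *Each of the following implies (1.1).*

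*(a) $H$ is light-tailed, $\psi_G\in\mathcal S$, and $\boldsymbol d(k)/\psi_G(k)$ converges.*

*(b) $H_{\rm e}\in\mathcal S\cap\mathcal L^\mu$ with $\mu\ge2$, and $\mathsf Ee^{Q(G)}<\infty$ for some $Q\in\mathcal{SC}$ with $x^{1/\mu}=O(Q(x))$.*

*(c) $H_{\rm e}\in\mathcal C$, $\mathsf ES^2<\infty$ and $\mathsf P(G>k)=o(\psi_H(k))$. In addition, either $\boldsymbol d(k)/\psi_H(k)$ converges, or $\psi_G\in\mathcal S$, $\psi_H=o(\psi_G)$ and $\boldsymbol d(k)/\psi_G(k)$ converges.*

In each case $\psi\in\mathcal S$. Our first theorem concerns the condition
$$a(x)^2=O\big(x^2\psi_G(x)\big), \tag{3.1}$$
which involves only the batch size distribution. By Lemma 2.4, it is equivalent to $(\mathsf E|N(t)/t-\lambda|)^2=O(\mathsf P(G_{\rm e}>t))$.

**Theorem 3.1.** *Fix a BMAP.*

*(i) If (3.1) holds and $\psi_G\in\mathcal C$, then (1.1) holds for every $H$ such that $\rho<1$ and $\psi\in\mathcal S$.*

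*(ii) If (3.1) fails, then for every $\rho\in(0,1)$ there is an $H$ with load $\rho$ such that $\psi\in\mathcal S$ and*
$$\limsup_{k\to\infty}\mathsf P(L>k)/\psi(k)=\infty. \tag{3.2}$$

**Theorem 3.2.** *Fix $H$ and the arrival rate, with $\rho<1$.*

*(i) If $H$ is light-tailed or $H_{\rm e}\in\mathcal C$, then (1.1) holds for every BMAP with that rate such that $\psi\in\mathcal S$.*

*(ii) If $H$ is heavy-tailed and has all moments finite, then there is a compound Poisson input with that rate such that $G$ has all moments finite, $\psi\in\mathcal S$, and (3.2) holds.*

Theorem 3.2 (i) contains cases (a) and (c) of Proposition 3.1. It dispenses with the second moment of $S$, with the limits of $\boldsymbol d$, and with any comparison between the two tails. Theorem 3.2 (ii) shows that no such statement is possible for lognormal or heavy-tailed Weibull service times.

**Corollary 3.1.** *If $\mathsf P(G>x)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$, then (1.1) holds for every $H$ with $\rho<1$ and $\psi\in\mathcal S$. This conclusion is false if $\mathsf EG^2<\infty$ or $\mathsf P(G>x)\asymp x^{-2}$.*

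*Proof.* In the first case, $\psi_G$ and $a$ are regularly varying with indices $1-\alpha$ and $1/\alpha$. Thus $a(x)^2/(x^2\psi_G(x))$ has index $(\alpha-1)(\alpha-2)/\alpha<0$. If $\mathsf EG^2<\infty$, then $a(x)^2\asymp x$ and $x\psi_G(x)\to0$. In the last case, $a(x)^2\asymp x\log x$ and $\psi_G(x)\asymp1/x$. ∎

**Remark 3.1.** The two theorems do not decide the question for BMAPs that satisfy (3.1) with $\psi_G\notin\mathcal C$, or for $H$ with an infinite moment and $H_{\rm e}\notin\mathcal C$.

### 3.1 Proof of Theorem 3.1

*Part (i).* We verify (2.4). Apply Lemma 2.3 (ii) with $\phi=\psi_G$ and $b=7/6$. For fixed $m$,
$$\mathsf P(T\le 3x/4,\ N(T)>x)\le\mathsf P(N(m)>x)+\psi_H(m)\mathsf P(Z>x/8)\le\{o(1)+K\psi_H(m)\}\psi_G(x).$$
Since $m$ is arbitrary, this probability is $o(\psi(x))$.

Let $\tau=\inf\{t:N(t)>x\}$. We have $\mathsf E_iN(t)\ge t-K$ for all $i$ and $t$, by the martingale (A.5). The strong Markov property and Lemma 2.4 thus give
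$$\int_0^x\mathsf P(N(t)>x)\,dt=\mathsf E(x-\tau)^+\le\mathsf E(N(x)-x)^++K\le Ka(x).$$
By convexity, the density of $T$ on $[3x/4,x]$ is at most $4\psi(x/2)/x$. Therefore Lemma 2.1 (i) and (3.1) yield
$$\mathsf P(3x/4<T\le x<N(T))\le K\psi(x/2)\frac{a(x)}x=o\big(\sqrt{\psi(x)}\big)\,O\big(\sqrt{\psi_G(x)}\big)=o(\psi(x)).$$

*Part (ii).* We construct a convex subexponential majorant of $\psi_G$ with pronounced corners. These corners will be atoms of $H$.

Note that $\mathsf E[G;G>2x]\le2\mathsf E(G-x)^+$. Since (3.1) fails, $\mathsf E[G;G>z]=o(a(z)^2/z^2)$ along a sequence of integers $z\to\infty$. From this sequence we choose $z_{16}<z_{17}<\cdots$ inductively, starting with $z_{15}=0$ and $\varepsilon_{15}=1/2$. For $n\ge16$ put
$$\gamma_n=a(z_n)/z_n,\qquad k_n=nz_n,\qquad \varepsilon_n=\gamma_n^2/n^2,$$
and define four convex nonincreasing functions:
$$\begin{aligned}
f_{n,1}(u)&=\mathsf E\Big[\frac{G^3}{(G+u)^2};\,z_{n-1}<G\le z_n\Big]\Big(1-\frac u{2z_n}\Big)^+, & f_{n,2}(u)&=\gamma_n^{3/2}\Big(1-\frac u{8z_n}\Big)^+,\\
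f_{n,3}(u)&=\varepsilon_n(1+u/k_n)^{-2}, & f_{n,4}(u)&=n^{1/4}\varepsilon_n\frac{(k_n-u)^+}{a(k_n)}.
\end{aligned}$$
Let $\varphi_{<n}$ be the sum of the functions of all earlier stages. We take $z_n$ so large that
$$\mathsf E[G;G>z_n]+\gamma_n^{9/4}\le\varepsilon_n,\quad \gamma_n\le\varepsilon_{n-1},\quad \int_0^\infty\varphi_{<n}\le a(z_n),\quad \varphi_{<n}(k_n)\le\varepsilon_n .$$
The last two requirements can be met because $\varphi_{<n}(u)=O(u^{-2})$ and $\gamma_n^2\ge c/z_n$.

Let $\varphi=\sum_{n,j}f_{n,j}$ and $I(y)=\int_0^y\varphi$. Then $\varphi(0)$ and $\varphi'(0)$ are finite, $I(y)=o(y)$, and $\psi_G\le K\sum_nf_{n,1}\le K\varphi$.

Since $a(k_n)\ge\sqrt n\,a(z_n)$ and $\mathsf E[G^2;G\le z_n]\le\sigma(z_n)\le a(z_n)$, each $f_{n,j}$ has integral at most $4a(z_n)$. The functions of the stages after $n$ sum to at most $\mathsf E[G;G>z_n]+3\sum_{l>n}\gamma_l\le K\varepsilon_n$. Hence
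$$I(k_n)\le Ka(z_n),\qquad \varphi(k_n)\le K\varepsilon_n. \tag{3.3}$$

We now show that $\varphi\in\mathcal S$. The integral in Lemma 2.1 (ii) is at most $\sum_{n,j}|f_{n,j}'(x/2)|\,I(x/2)$. If $j=3$, or if $j=1$ and $x\le z_n$, then $|f_{n,j}'(x/2)|\le Kf_{n,j}(x)/x$. These terms therefore sum to $o(\varphi(x))$. By (3.3), the other nonzero terms satisfy
$$\begin{aligned}
|f_{n,1}'(x/2)|\,I(x/2)&\le K\gamma_n^2\le K\gamma_n^{1/2}f_{n,2}(x), && z_n<x\le4z_n,\\
|f_{n,2}'(x/2)|\,I(x/2)&\le K\gamma_n^{5/2}\le K\gamma_n^{1/4}f_{n,3}(x), && x\le16z_n,\\
|f_{n,4}'(x/2)|\,I(x/2)&\le Kn^{-1/4}\varepsilon_n\le Kn^{-1/4}f_{n,3}(x), && x\le2k_n.
\end{aligned}$$
They occur only when $2k_n\ge x$, so their sum is also $o(\varphi(x))$. Thus $\varphi\in\mathcal S$.

Define $H$ by
$$\psi_H(u)=c_0\varphi(u)+(1-c_0\varphi(0))(1-u/t_0)^+,$$
where $c_0>0$ is small and $t_0$ is chosen so that $|\psi_H'(0)|=1/\rho$. Then $H$ has mean $\rho$. Also $\psi\asymp\varphi$, so $\psi\in\mathcal S$ by Lemma 2.1 (iii).

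The corner of $f_{n,4}$ gives $\mathsf P(S=k_n)\ge cn^{1/4}\varepsilon_n/a(k_n)$. It follows from Lemma 2.4 and (3.3) that
$$V(k_n)\ge\tfrac12\,\mathsf P(S=k_n)\,\mathsf E|N(k_n)-k_n|\ge cn^{1/4}\psi(k_n).$$
Lemma 2.2 (i) now yields (3.2). ∎

### 3.2 Proof of Theorem 3.2

*Part (i).* We compare $N(t)$ with a slightly faster linear function, as Denisov et al. (2010) do for random sums. Fix $b>1$ and take $Z$ from Lemma 2.3 (ii) with $\phi=\psi$, independent of $T$. In both cases $\mathsf P(bT>x)=O(\psi(x))$. Splitting the range of $T$ at $m$ and $(x-m)/b$, we have for large $x$
$$\mathsf P(T\le x<N(T))\le\mathsf P(N(m)>x)+\mathsf P((bT,Z)\in A(x,m))+\psi_H(x/b^2)-\psi_H(x).$$
Divide by $\psi(x)$ and use (2.1). Letting $x\to\infty$, then $m\to\infty$, then $b\downarrow1$, we obtain (2.4).

*Part (ii).* The example makes a very large batch arrive during a moderately long service. We proceed in three steps.

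**Step 1: a majorant of $\psi_H$.** We construct $\phi(x)=(1+x)^{-8}e^{-Q(x)}$, where $Q$ is concave, $Q(0)=0$, $Q'(x)\to0$ and $xQ'(x)\to\infty$, such that
$$\psi_H\le K\phi,\qquad \psi_H(t_j)\ge c\,\phi(t_j)\quad\text{for some }t_j\to\infty. \tag{3.4}$$
The use of a piecewise linear concave exponent is borrowed from Foss and Korshunov (2007).

Let $\Theta_0(x)=-\log\{(1+x)^8\psi_H(x)\}$. The assumptions on $H$ give $\Theta_0(x)/\log x\to\infty$ and $\liminf\Theta_0(x)/x=0$. Let $Q_1(x)=\sum_l\log(1+x/y_l)$, with $y_l$ increasing so fast that $Q_1=o(\Theta_0)$. Then $Q_1'(x)\to0$ and $xQ_1'(x)\to\infty$. Put $\Theta=\Theta_0-Q_1+K$, with $K$ such that $\Theta\ge1$.

We define $Q_2$ inductively, starting from $t_0=0$ and $Q_2(0)=0$. Suppose that $Q_2(t_j)\le\Theta(y)-2^{-j}$ for all $y\ge t_j$. There are arbitrarily large $X$ with $\Theta(X)=\min_{y\ge X}\Theta(y)$. For such $X$, the number
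$$\min_{t_j<x\le X}\frac{\Theta(x)-2^{-j-1}-Q_2(t_j)}{x-t_j}$$
is positive, and it tends to zero as $X\to\infty$. Choose $X$ so that it is below $2^{-j-1}$ and below the preceding slope, if any. Let $t_{j+1}>t_j+1$ be a minimizer, and extend $Q_2$ to $[t_j,t_{j+1}]$ with this slope.

The induction hypothesis is preserved, $Q_2\le\Theta$, and $Q_2(t_j)\ge\Theta(t_j)-1$ for $j\ge1$. Thus $Q=Q_1+Q_2$ satisfies (3.4).

The function $\phi$ is convex, and $|\phi'|=o(\phi)$. With $\Lambda(u)=\int_u^\infty\phi$, we have $\phi=o(\Lambda)$ and $\Lambda(u)=o(u\phi(u))$. Since $Q$ is subadditive,
$$\phi(u)\phi(v)\le K(1+\min(u,v))^{-8}\phi(u+v). \tag{3.5}$$

**Step 2: the batch size.** For parameters $1\le u_n<v_n<U_n<k_n$, define
$$h_n(v)=\phi(\max(v,u_n)),\qquad \Lambda_n(u)=\int_u^\infty h_n\quad(u\in\mathbb R),\qquad c_n=\frac{\phi(k_n)}{\Lambda(v_n)},$$
$$g_n(x)=\big(c_n\Lambda_n(x-k_n)-\phi(k_n)\big)^+,\qquad \varphi=\phi+\sum_{n\ge1}g_n .$$
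Each $g_n$ is convex and vanishes beyond $k_n+v_n$. Given the earlier stages, let $K_n$ satisfy $\phi+\sum_{l<n}g_l\le K_n\phi$. We choose the parameters in the following order.

1. Choose $u_n$ so that $K_n\int_0^\infty h_n(u-s)\phi(s)\,ds\le2^{-n}\Lambda_n(u)$ for all real $u$. This is possible because the integral equals $\phi(u_n)\Lambda(0)$ for $u\le u_n$, and by (3.5) it is at most $K\phi(u)+\phi(u_n)\Lambda(u)$ for $u>u_n$.
2. Choose $v_n\in\{t_j\}$ so that $\phi(u_n)\,v_n\phi(v_n)\ge n\Lambda(v_n)$.
3. Choose $U_n$ so that $K_n(U_n-v_n)^{-7}\le2^{-n}\Lambda(v_n)$.
4. Choose an integer $k_n\ge2^n(U_n+1/\Lambda(v_n))$ so large that $\phi(k_n)\le2\phi(k_n+U_n)$ and $\mathsf E[(S-v_n)^+;S\le k_n]\ge\rho\psi_H(v_n)/2$. For $n\ge2$, require also $k_n\ge2k_{n-1}$ and $k_n^2\phi(k_n)\le\phi(k_{n-1})$.

Then $g_n(0)\le2^{1-n}k_n^2\phi(k_n)$. Since $(1+x)^2\phi(x)$ decreases,
$$\sum_{l\ge n}g_l(0)\le Kk_n^2\phi(k_n),\qquad \varphi(s)\le K(1+s)^2\phi(s),\qquad \varphi(k_n+v_n)\le K\phi(k_n). \tag{3.6}$$

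We check the condition of Lemma 2.1 (ii). By (3.5), (3.6) and $|\phi'|=o(\phi)$,
$$\int_0^{x/2}|\phi'(x-s)|\varphi(s)\,ds=o(\phi(x)).$$
The integral $\int_0^{x/2}|g_n'(x-s)|\varphi(s)\,ds$ vanishes for $x>2(k_n+v_n)$. It therefore suffices to bound it by $K2^{-n}\varphi(x)$ for the remaining $x$. We use $\varphi\le K_n\phi+\sum_{l\ge n}g_l$.

By (3.6) and (3.5), the sum over $l\ge n$ contributes at most $K2^{-n}k_n^4\phi(k_n+v_n)^2\le K2^{-n}\phi(x)$.

For the term $K_n\phi$, put $u=x-k_n$. If $u\le U_n$, choice 1 bounds its contribution by
$$2^{-n}c_n\Lambda_n(u)\le2^{-n}\{g_n(x)+\phi(k_n)\}\le2^{1-n}\varphi(x).$$
If $u>U_n$, only $s\ge u-v_n$ matters, and $|g_n'|\le c_n$. Thus (3.5) and choice 3 bound the contribution by
$$\frac{2K_n}{\Lambda(v_n)}\int_{u-v_n}^{x/2}\phi(k_n+v_n)\phi(s)\,ds\le K2^{-n}\phi(x).$$
Hence $\varphi\in\mathcal S$.

Define $G$ by $\mathsf P(G>k)=\{\varphi(k)-\varphi(k+1)\}/\{\varphi(0)-\varphi(1)\}$ for $k=0,1,\dots$. Then $\psi\asymp\psi_G\asymp\varphi$, so $\psi\in\mathcal S$. By (3.6), all moments of $G$ are finite.

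**Step 3: failure of the formula.** Let batches arrive as a Poisson process of rate $1/\mathsf EG$. We have
$$p_n:=\mathsf P(G>k_n)\ge c\,c_n\phi(u_n),\qquad k_n\mathsf E[G;G>k_n]\to0.$$
Let $n$ be large and $t\le k_n$. The batches of size at most $k_n$ bring on average at least $t-1$ customers in $(0,t]$. Independently of them, a larger batch arrives with probability at least $c\,tp_n$. Jensen's inequality gives $\mathsf E(N(t)-k_n-v_n)^+\ge c\,tp_n(t-v_n)^+$. By (3.4), (3.6) and choices 2 and 4,
$$V(k_n+v_n)\ge c\,p_nv_n\psi_H(v_n)\ge c\,n\,\phi(k_n)\ge c\,n\,\psi(k_n+v_n).$$
Since $V$ is monotone and $\psi$ is long-tailed, Lemma 2.2 (i) yields (3.2). ∎

## 4 Application to Individual Queues

### 4.1 A criterion for the additive formula

We now identify what must be added to $\psi\in\mathcal S$ for a given queue. We call $\phi\in\{\psi_G,\psi_H,\psi\}$ *inert* if
$$a(x)|\phi'(x)|=o(\psi(x)), \tag{4.1}$$
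$$\lim_{\kappa\to\infty}\limsup_{x\to\infty}\frac{\mathsf E[(x-G)\phi(x-G);\ \kappa a(x)<G\le x]}{\psi(x)}=0. \tag{4.2}$$
Condition (4.1) is insensitivity to the ordinary fluctuations of the input. Condition (4.2) excludes the joint effect of a large batch and a long service.

**Theorem 4.1.** *Suppose that $\psi\in\mathcal S$.*

*(i) If $\psi$ is inert, then (1.1) holds.*

*(ii) If (1.1) holds, and either $\psi_G=O(\psi_H)$ or $\psi_G$ is inert, then $\psi$ is inert.*

In the proof we put $w=\kappa a(x)$ and $q=x/(2w)$, where $\kappa\ge1$, and call a batch *large* if its size exceeds $w$. Separating small and large jumps in this way is standard (see, e.g., Denisov et al. 2008).

Suppose that $\psi$ satisfies (4.1). Then $y|\psi'(y)|/\psi(y)=o(y/a(y))$, and $y/a(y)$ increases to infinity. Thus, for fixed $\kappa$, there is $\eta=\eta(x)\to0$ such that
$$\psi(y)\le\psi(x)(x/y)^{\eta q},\qquad 0<y\le x. \tag{4.3}$$
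Consequently,
$$\psi(x-2w)\sim\psi(x),\qquad x^{-q}=o(\psi(x)),\qquad \int_0^x\psi(y)\,d(y/x)^q\sim\psi(x). \tag{4.4}$$

**Lemma 4.1.** *Let $x$ be large, $t\le x$, $n\ge0$ and $s_1,\dots,s_n>w$. Put $y=\min(x,t+s_1+\dots+s_n)$. The probability that $N(t)>x$ and the large batches in $(0,t]$ have exactly the successive sizes $s_1,\dots,s_n$ is at most*
$$K^{n+1}\frac{t^n}{n!}\big\{(y/x)^q+x^{-q}\big\}\prod_{l=1}^n\mathsf P(G=s_l),$$
*where $K$ depends only on the BMAP.*

*Proof.* See Appendix A.4. ∎

*Proof of Theorem 4.1 (i).* We verify (2.4). By Lemma 4.1 and (4.4), the paths with no large batch contribute at most
$$K\int_0^x\{\psi(y)-\psi(x)\}\,d(y/x)^q+Kx^{-q}=o(\psi(x)).$$

Let $G_1,G_2,\dots$ be copies of $G$, independent of each other and of $T$. Put $Y_n=\min(x,T+G_1+\dots+G_n)$, and define measures on $(0,x]$ by
$$\mu_n(\cdot)=\mathsf E\Big[\prod_{l=1}^nY_{l-1}1(G_l>w);\ Y_n\in\cdot\Big].$$
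For $0\le z<x$,
$$\overline\mu_{n+1}(z)=\mathsf E[(z-G)\overline\mu_n(z-G);\,w<G\le z]+\int_0^x\overline\mu_n(y)\,\mathsf P(G>\max(w,z-y))\,dy. \tag{4.5}$$
Let $\varepsilon$ be the supremum over such $z$ of the right side, with $\psi$ in place of $\overline\mu_n$, divided by $\psi(z)$. By induction, $\overline\mu_n\le\varepsilon^n\psi$. We claim that
$$\lim_{\kappa\to\infty}\limsup_{x\to\infty}\varepsilon=0. \tag{4.6}$$

The first term in (4.5) vanishes unless $z>w$. Since $w\ge\kappa a(z)$, it is controlled by (4.2). The part $y>z$ of the integral is at most $\psi(z)/\kappa$ by (2.5). Splitting the part $y\le z$ at $m$ and $z-m$, and using (2.1), we bound it by
$$m\,\mathsf P(G>w)\psi((z-m)^+)+K\delta(m)\psi(z)+2m\,\mathsf P(G>\max(w,z-m)).$$
Here $\psi$ is long-tailed and $\mathsf P(G>u)=o(\psi(u))$. Thus the first and third terms are $o(\psi(z))$ uniformly in $z$ as $w\to\infty$. Since $m$ is arbitrary, (4.6) follows.

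On $\{T\le x\}$ we have $T^n\le Y_0\cdots Y_{n-1}$. By Lemma 4.1 and (4.4), the paths with a large batch contribute at most
$$\sum_{n\ge1}\frac{K^{n+1}}{n!}\int\{(y/x)^q+x^{-q}\}\,\mu_n(dy)\le K(e^{K\varepsilon}-1)(1+o(1))\psi(x).$$
Together with (4.6), this proves (2.4). ∎

*Proof of Theorem 4.1 (ii).* Let $\Delta(t,x)=\mathsf E(N(t)-x)^+-(t-x)^+\ge0$. Lemma 2.2 (iii) gives $\int\Delta(t,x)\,dH(t)=\rho\psi_G(x)+o(\psi(x))$. Hence, by (2.2), for every fixed $m$,
$$\int_{(m,\infty)}\Delta(t,x)\,dH(t)\le\{\mathsf E[S;S>m]+o(1)\}\psi(x). \tag{4.7}$$

We first prove (4.1). By Lemma 2.4, $\Delta(t,t)\ge2c_0a(t)$ for some $c_0>0$ and all large $t$. Since $\Delta(t,\cdot)$ is 1-Lipschitz, $\Delta(t,x)\ge c_0a(x)$ for $x<t\le x+c_0a(x)$. Thus (4.7) implies
$$a(x)\{\overline H(x)-\overline H(x+c_0a(x))\}=o(\psi(x)).$$
Apply this at the points $x_j=x+jc_0a(x)$, $0\le j<n$, and use $nc_0a(x)\overline H(x_n)\le\rho\psi_H(x)$. We obtain $\limsup a(x)\overline H(x)/\psi(x)\le\rho/(nc_0)$ for every $n$. So $\psi_H$ satisfies (4.1).

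If $\psi_G$ is inert, then $\psi$ satisfies (4.1) too. If $\psi_G=O(\psi_H)$, the argument for (4.3) applies to $\psi_H$ and gives $\psi_H(x-na(x))\sim\psi_H(x)$ for every $n$. By convexity,
$$a(x)|\psi'(x)|\le\psi(x-na(x))/n\le(K+o(1))\psi(x)/n.$$
Thus (4.1) and (4.4) hold for $\psi$ in both cases.

It remains to prove (4.2), and in both cases it suffices to do so for $\psi_H$. Consider an interval of length $u\le x$, starting from any phase. By Lemma 2.4 and (2.5), with probability at least $1-K/\kappa$ it contains no large batch and at least $u-w$ arrivals. Take $\kappa$ so that $K/\kappa\le\min_i\varpi_i/2$, and put $z=x-2w$. Considering the paths with exactly one large batch and integrating over its epoch, we get
$$\Delta(t,z)\ge\frac{\lambda_G}4\,t\,\mathsf E[(t+G-x)^+;G>w],\qquad t\le z.$$
For $w<s\le x-m$,
$$\int_{(m,z]}t(t+s-x)^+dH(t)\ge\rho(x-s)\psi_H(x-s)-x\{\rho\psi_H(z)+s\overline H(z)\}.$$
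These two inequalities and (2.5) give
$$\rho\,\mathsf E[(x-G)\psi_H(x-G);w<G\le x]\le\frac4{\lambda_G}\int_{(m,\infty)}\Delta(t,z)\,dH(t)+\frac{\psi(z)}\kappa+a(x)\overline H(z)+m\mathsf P(G>x-m).$$
Here $\psi(z)\sim\psi(x)$ and $a(z)\sim a(x)$, so the last two terms are $o(\psi(x))$. Use (4.7), and let $m\to\infty$ and then $\kappa\to\infty$. ∎

### 4.2 Square-root insensitive tails

**Corollary 4.1.** *Suppose that $H_{\rm e}\in\mathcal S$, $\psi_G=o(\psi_H)$ and $\mathsf Ee^{\theta\sqrt G}<\infty$ for some $\theta>0$. Then (1.1) holds if and only if $H_{\rm e}\in\mathcal L^2$.*

*Proof.* Sufficiency is Proposition 3.1 (b). Necessity follows from Theorem 4.1 (ii) and (4.4), because $a(x)\asymp\sqrt x$. ∎

**Corollary 4.2.** *If $\psi\asymp e^{-Q}$ with $Q\in\mathcal{SC}$ and $Q(x)=o(\sqrt x)$, then (1.1) holds. In particular, it holds if each of $G$ and $S$ has a lognormal tail or a Weibull tail with shape below $1/2$, whichever of the two is heavier.*

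*Proof.* We have $\psi\in\mathcal S$ by Lemma 2.1 (iii), and $a(x)\asymp\sqrt x$. Let $\alpha$ be as in the definition of $\mathcal{SC}$, and put $r=2(1-2^{-\alpha})<1$. For large $x$ and $0\le u\le x/2$,
$$Q(x)-Q(x-u)\le\{1-(1-u/x)^\alpha\}Q(x)\le ruQ(x)/x\le rQ(u)+K.$$
Thus $\limsup_x\psi(x-n\sqrt x)/\psi(x)$ is bounded in $n$, and convexity gives (4.1).

We also have $\psi(x-u)\le K\psi(x)\psi(u)^{-r}$ and $\mathsf P(G=s)=o(\psi(s))$. Splitting at $G=x/2$, we bound the expectation in (4.2) by
$$K\psi(x)\sum_{s>a(x)}s^2\psi(s)^{1-r}+o(\psi(x))\sum_{x/2<s\le x}(x-s)\psi(x-s)^{1-r}=o(\psi(x)).$$
For the last assertion, note that the conditions on $Q$ are preserved under taking the minimum of two functions. ∎

## Appendix A Proofs

### A.1 Proof of Lemma 2.2

Let $[\boldsymbol y(k)]_i=\mathsf P(L=k,J=i)$, $[\boldsymbol P(k)]_{ij}=\mathsf P_i(N(S)=k,J(S)=j)$ and $\ell(k)=\mathsf P(L>k)$. A bar denotes the sum over indices greater than $k$. Put $\boldsymbol u(0)=\boldsymbol y(0)+\boldsymbol y(1)$ and $\boldsymbol u(j)=\boldsymbol y(j+1)$ for $j\ge1$. Takine (2000) shows that
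$$\boldsymbol y(k)=\sum_{j=0}^k\boldsymbol u(j)\boldsymbol P(k-j),\qquad k\ge0.$$
With $\boldsymbol P=\sum_k\boldsymbol P(k)$, summation gives
$$\overline{\boldsymbol y}(k+1)(\boldsymbol I-\boldsymbol P)=\boldsymbol r(k)-\boldsymbol y(k+1),\qquad \boldsymbol r(k):=\sum_{j\le k}\boldsymbol u(j)\overline{\boldsymbol P}(k-j)\ge\boldsymbol0 .$$
Multiplying by $\boldsymbol e$ gives $\boldsymbol r(k)\boldsymbol e=\ell(k)-\ell(k+1)$. Multiplying by $(\boldsymbol I-\boldsymbol P+\boldsymbol e\boldsymbol\varpi)^{-1}$ then gives
$$\overline{\boldsymbol y}(k+1)=\ell(k+1)\boldsymbol\varpi+O(\ell(k)-\ell(k+1)). \tag{A.1}$$

Let $[\boldsymbol v(k)]_i=\mathsf E_i(N(S)-k)^+$, so that $\boldsymbol\varpi\boldsymbol v(k)=V(k)$ and $V(0)=\rho$. Summing $\boldsymbol r(n)\boldsymbol e$ over $n\ge k$ gives $\ell(k)=\sum_{j\le k}\boldsymbol u(j)\boldsymbol v(k-j)+\overline{\boldsymbol y}(k+1)\boldsymbol v(0)$. Hence
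$$(1-\rho)\ell(k)=\sum_{j\le k}\boldsymbol u(j)\boldsymbol v(k-j)+O(\ell(k)-\ell(k+1)). \tag{A.2}$$
Since $\boldsymbol v$ is nonincreasing and $\sum_j\boldsymbol u(j)=\boldsymbol\varpi>\boldsymbol0$,
$$(1-o(1))V(k)\le(1-\rho)\ell(k)+K\{\ell(k)-\ell(k+1)\}. \tag{A.3}$$
This proves (i).

For (ii), let $v^*=\limsup V/\phi$ and $M_k=\sup_{0\le y\le k}\mathsf P(L>y)/\phi(y)$. Split the sum in (A.2) at $m$ and $k-m$. By (2.1), for $k>2m$,
$$(1-\rho)\ell(k)\le V(k-m)+K\delta(m)M_k\phi(k)+K\{\ell(k-m)-\ell(k+1)\},$$
where $K$ does not depend on $m$. Average over $n-m^2<k\le n$. The last term telescopes, so as $n\to\infty$,
$$(1-\rho)\frac{\ell(n)}{\phi(n+1)}\le v^*+o(1)+K\{\delta(m)+1/m\}M_n .$$
For large $m$, this gives $M_{n+1}\le\max(M_n,K+M_n/2)$ for all large $n$. Thus $M_n$ is bounded, which is (ii). Letting $m\to\infty$, we also get $\limsup\ell/\phi\le v^*/(1-\rho)$.

For (iii), suppose that $V\sim\rho\psi$. Averaging (A.3) over $n\le k<n+m$ gives $(1-o(1))V(n+m)\le(1-\rho+K/m)\ell(n)$. With the preceding upper bound, this shows that $\ell\sim\rho\psi/(1-\rho)$. In particular $\ell$ is long-tailed, and (A.1) yields (1.1). Conversely, (1.1), (A.3) and (2.3) imply $V\sim\rho\psi$. ∎

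### A.2 Proof of Lemma 2.3

Let $\mu_i=\mathsf P(N(T)\in\cdot\,,J(T)=i)$, and let $\nu_i$ have density $y\mapsto\sum_{s>y}[\boldsymbol D(s)\boldsymbol e]_i$ on $[0,\infty)$. Then $\mu_i$ has mass $\varpi_i$, and $\sum_i\varpi_i\overline\nu_i=\psi_G$. When $N(t)=n$ and $J(t)=i$, the process $(N(t)-x)^+$ increases at mean rate $\overline\nu_i(x-n)$. Integrating against $\overline H(t)\,dt$ gives $V=\rho\sum_i\overline{\mu_i*\nu_i}$. If all these tails are $O(\phi)$ for a convex $\phi\in\mathcal S$, then (2.1) yields
$$V(x)\le\rho\sum_i\overline\nu_i(0)\,\overline\mu_i(x-m)+\rho\psi_G(x-m)+K\delta(m)\phi(x). \tag{A.4}$$

(i) By (2.4) and stationarity, $\overline\mu_i\le\varpi_i\psi_H+o(\psi)$. Thus (A.4) with $\phi=\psi$ gives $\limsup V/\psi\le\rho$. Now use (2.3) and Lemma 2.2 (iii).

(ii) Since $\mathsf P(G>x)\le K\psi_G(x-n)/n$ for every $n$, we have $\mathsf P(G>x)=o(\phi(x))$. The variable $N(t)$ is stochastically dominated by a compound Poisson sum of copies of $G$. Each fixed convolution power of $G$ has tail $o(\phi)$ by (2.1). Kesten's bound and dominated convergence give the first claim.

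Next feed the same BMAP into a stationary queue with constant service time $1/b$, and let $L'(t)$ be its length. By the first claim, (A.4) and Lemma 2.2 (ii), the tail of $L'(0)$ is $O(\phi)$. At most $bt+1$ customers leave in $(0,t]$, so $N(t)\le L'(t)+bt+1$. Take $Z$ distributed as $L'(0)+1$. ∎

### A.3 Proof of Lemma 2.4

Let $\boldsymbol\beta$ solve $(\boldsymbol C+\boldsymbol D)\boldsymbol\beta=\boldsymbol e-\sum_ss\boldsymbol D(s)\boldsymbol e$, which is possible since $\lambda=1$. Then
$$M(t)=N(t)-t+\beta_{J(t)}-\beta_{J(0)} \tag{A.5}$$
is a martingale, and it suffices to prove the bounds for $M$.

Let $\boldsymbol D(0)$ be the off-diagonal part of $\boldsymbol C$. In phase $i$, the martingale jumps by $\xi=s+\beta_j-\beta_i$ at rate $[\boldsymbol D(s)]_{ij}$, $s\ge0$. Let $\Pi_i$ be the resulting jump measure. Then $\int\xi\,\Pi_i(d\xi)=1$. Since $\xi-s$ is bounded,
$$\sum_i\int\min(\xi^2/y,|\xi|)\,\Pi_i(d\xi)\asymp\sigma(y)/y\qquad\text{uniformly in }y\ge1 .$$

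Put $F(z)=\sqrt{y^2+z^2}$ and $R(z,\xi)=F(z+\xi)-F(z)-\xi F'(z)$. Dynkin's formula gives
$$\mathsf E_iF(M(t))=y+\mathsf E_i\int_0^t\!\!\int R(M(u),\xi)\,\Pi_{J(u)}(d\xi)\,du .$$
We have $0\le R\le2\min(\xi^2/y,|\xi|)$. Taking $y=a(x)$ proves the upper bound.

For the lower bound, take $y=1+\mathsf E|M(x)|$ and $B=2/\min_i\varpi_i$. For $u\le x$, Markov's inequality gives $\mathsf P(J(u)=i,\,|M(u)|\le By)\ge\varpi_i/2$. Since $F''\ge c/y$ on $[-(B+1)y,(B+1)y]$, we have $R(z,\xi)\ge c\min(\xi^2/y,|\xi|)$ for $|z|\le By$. Therefore
$$y\ge\mathsf EF(M(x))-y\ge c\,x\,\sigma(y)/y.$$
Taking $c\le1$, we conclude that $y\ge a(cx)\ge c\,a(x)$. ∎

### A.4 Proof of Lemma 4.1

Let $\tilde y=\max(y,1)$ and $\theta=(2w)^{-1}\log(ex/\tilde y)$. For large $x$ we have $0<\theta\le1$ and $w>\max_{i,j}|\beta_i-\beta_j|$. Put
$$\boldsymbol\Gamma=\boldsymbol C+\sum_{1\le s\le w}e^{\theta s}\boldsymbol D(s),\qquad \boldsymbol\zeta=(e^{\theta\beta_i})_i .$$
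Transitions with $s\le w$ have $|\xi|\le2w$, so $e^{\theta\xi}-1-\theta\xi\le\xi^2e^{2\theta w}/(2w)^2$. All other transitions have $\xi>0$. Using $\int\xi\,\Pi_i(d\xi)=1$ and (2.5), we obtain
$$\frac{[\boldsymbol\Gamma\boldsymbol\zeta]_i}{\zeta_i}\le\sum_{0\le s\le w}\sum_j[\boldsymbol D(s)]_{ij}(e^{\theta\xi}-1)\le\theta+K\frac{\sigma(w)}{w^2}\frac x{\tilde y}\le\theta+\frac K{\tilde y}.$$
The off-diagonal elements of $\boldsymbol\Gamma$ are nonnegative. Hence $\|e^{\boldsymbol\Gamma u}\|_\infty\le Ke^{\theta u}$ for $u\le t\le\tilde y$.

Let $N_0(t)$ count the customers in batches that are not large. The expectation of $e^{\theta N_0(t)}$ on the event that the large batches are $s_1,\dots,s_n$ equals
$$\int_{0<t_1<\dots<t_n<t}\boldsymbol\varpi e^{\boldsymbol\Gamma t_1}\boldsymbol D(s_1)e^{\boldsymbol\Gamma(t_2-t_1)}\cdots\boldsymbol D(s_n)e^{\boldsymbol\Gamma(t-t_n)}\boldsymbol e\;dt_1\cdots dt_n .$$
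This is at most $K^{n+1}e^{\theta t}(t^n/n!)\prod_l\mathsf P(G=s_l)$.

If $y=x$, the same estimate with $\theta=0$ proves the lemma. If $y<x$, then $N(t)>x$ means $N_0(t)>t+x-y$. Markov's inequality replaces $e^{\theta t}$ by
$$e^{-\theta(x-y)}\le e^{-\theta(x-\tilde y)}\le(\tilde y/x)^q\le(y/x)^q+x^{-q},$$
where we used $(1-u)(1-\log u)\ge-\log u$ with $u=\tilde y/x$. ∎
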